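\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\e}{{\bf e}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{\hat{\mathcal B}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\bbeta}{{\boldsymbol\beta}}
\newcommand{\bgamma}{{\boldsymbol\gamma}}

\begin{document}

\title{Sojourn Times in a Web Crawler Queue with Obsolescence of Documents: A Proof by One Balance Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Avrachenkov, Dudin, Klimenok, Nain and Semenova modelled the crawler of a Web search engine as a first-come first-served single-server queue with a finite buffer. The input is a controlled batch Markovian process with finite mean batch size, and the service and obsolescence times are of phase type. Their main theorem gives the Laplace--Stieltjes transforms of the stationary sojourn times of served and of obsolete pages. We give a short, self-contained proof of this theorem. Every page present receives a weight that decays exponentially with its age, and the mean weights satisfy one linear balance equation. The theorem follows on multiplying this equation by a vector. The same equation gives the loss, obsolescence and success probabilities, and it expresses the sojourn time distributions and their moments through marginals of the stationary distribution.
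\end{abstract}

\section{Introduction}

Control of the robots that bring Web pages to an indexing engine was studied as a queueing problem in \cite{tlnc}. Avrachenkov et al.\ \cite{adkns} extended the model to batch Markovian input, phase-type ($PH$) service and $PH$ obsolescence of the waiting pages. Their main analytical result, \cite[Theorem 4]{adkns}, expresses the transforms of the sojourn times through the stationary distribution of the system.

The proof in \cite{adkns}, the only one known to us, follows a tagged page and uses the method of catastrophes. It has three ingredients:
\begin{itemize}
\item the distribution of the state seen by the tagged page on arrival, including the size bias of its batch and its place in that batch;
\item a decomposition of its later stay into passage times between departures of the pages ahead;
\item separate arguments for served and for obsolete pages, the second summing over the number of earlier departures.
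\end{itemize}
The standard alternative describes the tagged page by an absorbing Markov chain; see \cite{neuts}, and \cite{kot} for a recent application to a finite queue with abandonment. This merges the last two ingredients. One must still find the initial distribution of that chain and restart the process at the random arrival epoch.

The proof given here needs none of these steps. We look at all the pages present at a fixed time, give each the weight $e^{-u\cdot{\rm age}}$, and observe the system for a short time $h$. Stationarity yields a linear equation for the mean weights. The age of a departing page is its sojourn time, so this one equation determines both transforms. We obtain the theorem under the assumptions of \cite{adkns}, which are recalled in Section 2, and we use no result of that paper.

The tools themselves are classical. Our equation is an instance of rate conservation \cite{miyazawa}; see \cite{bbkm} for short proofs of queue-length identities by balance arguments. Age processes were used to find waiting times by Sengupta \cite{sengupta} and, for impatient customers, in \cite{vvb}. Balance equations for ages are also standard for linear compartmental systems \cite{rasmussen}. The matrices $\A_i$, $\B_i$, $\C_{i,l}$ below are those of \cite{adkns}, as is the observation that later arrivals do not affect a page. Our equation is the adjoint of the recursion for the tagged page found there. Our contribution is to derive the adjoint equation directly and to draw the theorem and its companions from it.

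Section 2 describes the model, and Section 3 proves the balance equation. Section 4 reads off the performance measures. Section 5 states and proves the sojourn time theorem; that proof depends only on Sections 2 and 3. Section 6 gives an example, and Section 7 concludes.

\section{Mathematical Model}

One server processes pages in order of arrival. At most $K\ge2$ pages can be in the system, counting the one in service.

When $i$ pages are present, $\chi(i)$ robots are active. In \cite{adkns} the function $\chi$ is given by thresholds; here it may be arbitrary. The input is directed by a phase $\nu$ with $\bar W$ values. With $l$ active robots, the phase moves from $\nu$ to $\nu'$ and a batch of $k$ pages is delivered at rate $(\D_k^{(l)})_{\nu,\nu'}$, where $k\ge0$, and $\nu'\ne\nu$ if $k=0$. The diagonal of $\D_0^{(l)}$ makes $\sum_{k\ge0}\D_k^{(l)}$ a generator, and $\sum_{k\ge1}k\D_k^{(l)}$ is finite. Of a batch of $k$ pages that finds $i$ pages present, the first $\min\{k,K-i\}$ are admitted and the others are lost. The rule by which a batch is ordered will play no role.

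Service times have the $PH$ representation $(\bbeta,S)$ of order $M$. A page entering the buffer starts an obsolescence clock with $PH$ representation $(\bgamma,\Gamma)$ of order $R$, and it is deleted if the clock expires before its service begins. These times are independent of each other and of the past at the moment they start. The row vectors $\bbeta,\bgamma$ are stochastic, and $S,\Gamma$ are non-singular sub-generators, so their eigenvalues have negative real parts. Put $S_0=-S\e$ and $\Gamma_0=-\Gamma\e$. Here $\e$ is a column of ones and $I$ is an identity matrix, with the size as a subscript when needed. The symbols $\otimes$ and $\oplus$ denote the Kronecker product and sum.

We record $i\ge1$ pages as a {\it word} $(s,r_1,\dots,r_{i-1})$ with one letter per page: the service phase, followed by the obsolescence phases in queue order. The empty system has the empty word. There are $d_i$ words of length $i$, where $d_0=1$ and $d_i=MR^{i-1}$ for $i\ge1$.

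The pair ($\nu$, word) is a finite Markov chain. Let ${\bf p}=({\bf p}_0,\dots,{\bf p}_K)$ be a stationary distribution of it (unique under the irreducibility assumptions of \cite{adkns}). The row vector ${\bf p}_i$ lists the states with $i$ pages in lexicographic order. We consider the corresponding stationary system on the whole time axis. From any state the system empties before the next delivery with positive probability. It is therefore empty at arbitrarily early and arbitrarily late times, and all ages and sojourn times are finite.

Put
\[
{\bf b}_{i,k}={\bf p}_i\bigl(\D_k^{(\chi(i))}\e_{\bar W}\otimes I_{d_i}\bigr),
\qquad
\lambda=\sum_{i=0}^K\sum_{k=1}^\infty k\,{\bf b}_{i,k}\e .
\]
For $k\ge1$, the vector ${\bf b}_{i,k}$ lists the rates at which batches of size $k$ meet the words of length $i$. Thus $\lambda$ is the delivery rate, which we assume positive.

A page is served ({\it fate} 1), deleted as obsolete ({\it fate} 2), or lost, in which case its sojourn time is $0$. The term {\it arbitrary page} has its usual meaning. The mean of a quantity for an arbitrary page is the expected sum of that quantity over the pages delivered in $(0,t]$, divided by $\lambda t$. By stationarity it does not depend on $t$.

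Let $P_1=P_{success}$, $P_2=P_{obs}$ and $P_{loss}$ be the probabilities of the three outcomes for an arbitrary page, and let $v(u)$ be the Laplace--Stieltjes transform of its sojourn time $V$. Let $V_m(x)$ and $v^{(m)}(u)$ be the distribution function and the transform of $V$ given fate $m$. They are defined when $P_m>0$; otherwise $P_mv^{(m)}(u)$ is read as $0$. Throughout, ${\rm Re}\,u\ge0$.

\section{Stationary Balance of the Web Pages in the System}

The {\it label} of a page is the part of the word up to and including its own letter. A page with $i$ pages ahead has a label $(s,r_1,\dots,r_i)$, which we say is of {\it level} $i$, $0\le i\le K-1$. Arrivals, and events behind a page, leave its label unchanged. Only three kinds of events affect it.

\begin{enumerate}
\item One of its letters changes. The rates are the off-diagonal entries of
\[
\A_i=S\oplus\underbrace{\Gamma\oplus\dots\oplus\Gamma}_{i}.
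\]
\item A page ahead leaves ($i\ge1$). Either a service ends and the pair $(s,r_1)$ is replaced by a fresh service phase, or a letter $r_j$ with $j<i$ is erased. The rates are the entries of\footnote{For $i\ge2$ this is the matrix ${\mathcal B}_{i-1}\otimes I_R$ of \cite{adkns}. For $i=1$ the expression there contains the symbol $I_{R^{-1}}$ and has to be read as $S_0\bbeta\otimes\e_R$.}
\[
\B_{i-1}=S_0\bbeta\otimes\e_R\otimes I_{R^{i-1}}
+\sum_{j=1}^{i-1}I_{MR^{j-1}}\otimes\Gamma_0\otimes I_{R^{i-j}}.
\]
\item The page itself leaves with fate $m$. The rates form a column ${\bf c}^{(m)}$ whose blocks, by level, are
\[
{\bf c}^{(1)}_0=S_0,\quad {\bf c}^{(2)}_0={\bf 0},\qquad
{\bf c}^{(1)}_i={\bf 0},\quad {\bf c}^{(2)}_i=\e_{MR^{i-1}}\otimes\Gamma_0\quad(i\ge1).
\]
\end{enumerate}
The total rate of these events is $-S_{s,s}-\sum_{j=1}^i\Gamma_{r_j,r_j}$, which is minus the diagonal entry of $\A_i$. Hence the label of every page moves according to the sub-generator
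\[
T=\begin{pmatrix}
\A_0&&&\\
\B_0&\A_1&&\\
&\ddots&\ddots&\\
&&\B_{K-2}&\A_{K-1}
\end{pmatrix}.
\]
Each eigenvalue of $\A_i$ is a sum of eigenvalues of $S$ and $\Gamma$, so $uI-\A_i$ and $uI-T$ are invertible.

The $l$th admitted page of a batch that finds $i$ pages has level $i+l-1$. Its label is the current word followed by $l$ fresh letters, and these letters are appended by the matrix
\[
\C_{0,l}=\bbeta\otimes\bgamma^{\otimes(l-1)},\qquad
\C_{i,l}=I_{d_i}\otimes\bgamma^{\otimes l}\quad(i\ge1).
\]
So the row vector ${\bf a}$ of the rates at which pages enter with the various labels is given by the following identity, valid for every column ${\bf g}$ with blocks ${\bf g}_0,\dots,{\bf g}_{K-1}$:
\begin{equation}\label{a}
{\bf a}{\bf g}=\sum_{i=0}^{K-1}\sum_{k=1}^\infty{\bf b}_{i,k}\sum_{l=1}^{\min\{k,K-i\}}\C_{i,l}\,{\bf g}_{i+l-1}.
\end{equation}

Give each page present the {\it weight} $e^{-u\tau}$, where $\tau$ is its age, that is, the time since its arrival. Let ${\bf y}(u)$ be the row vector whose entry at a label $x$ is the expected weight carried by that label at a fixed time. The weight is $0$ if no page has label $x$.

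\medskip
{\it Lemma.} The mean weights satisfy
\begin{equation}\label{bal}
{\bf y}(u)(uI-T)={\bf a},
\end{equation}
and
\begin{equation}\label{out}
\lambda P_m\,v^{(m)}(u)={\bf y}(u)\,{\bf c}^{(m)},\qquad m=1,2.
\end{equation}

Proof. The total rate of events is bounded, so their number in $(0,h]$ is dominated by a Poisson variable with mean $O(h)$. Weights have modulus at most $1$, at most $K$ pages are present, and an event removes at most one page. Hence paths with two or more events in $(0,h]$ contribute $O(h^2)$ to the expectations below.

Condition on the history up to time $0$. A page with label $x$ is present at time $h$ with label $x'$ with probability $(I+hT)_{x,x'}+O(h^2)$, and its weight has then been multiplied by $e^{-uh}$. New pages enter at the mean rates ${\bf a}$ and have weight $1+O(h)$ at time $h$. The mean weights at times $0$ and $h$ are equal, so
\[
{\bf y}(u)=e^{-uh}\,{\bf y}(u)(I+hT)+h{\bf a}+O(h^2).
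\]
The terms of order $h$ give (\ref{bal}).

A departing page has weight $e^{-uV}$. Thus the expected sum of $e^{-uV}$ over the pages that leave with fate $m$ in $(0,h]$ is $h\,{\bf y}(u){\bf c}^{(m)}+O(h^2)$. By stationarity and additivity, it equals $t\,{\bf y}(u){\bf c}^{(m)}$ for the interval $(0,t]$. The sum over the pages of fate $m$ {\it delivered} in $(0,t]$ has expectation $t\lambda P_mv^{(m)}(u)$, by definition. The two sums differ only in pages present at time $0$ or $t$, hence by at most $2K$. Dividing by $t$ and letting $t\to\infty$ gives (\ref{out}). \hfill$\Box$

\section{Performance Measures of the System}

At $u=0$ all weights equal $1$. The entry of ${\bf q}={\bf y}(0)$ at $x$ is therefore the probability that the word begins with $x$. Its blocks are marginals of ${\bf p}$:
\[
{\bf q}_n=\sum_{i=n+1}^K{\bf p}_i\bigl(\e_{\bar W}\otimes I_{MR^n}\otimes\e_{R^{i-n-1}}\bigr),\qquad 0\le n\le K-1.
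\]
This recovers Theorems 2 and 3 of \cite{adkns}.

\medskip
{\it Theorem 1.} The probabilities of the three outcomes are
\begin{align*}
P_{success}&=\frac{{\bf q}{\bf c}^{(1)}}{\lambda}
=\frac1\lambda\sum_{i=1}^K{\bf p}_i\bigl(\e_{\bar W}\otimes S_0\otimes\e_{R^{i-1}}\bigr),\\
P_{obs}&=\frac{{\bf q}{\bf c}^{(2)}}{\lambda}
=\frac1\lambda\sum_{i=2}^K\sum_{n=1}^{i-1}{\bf p}_i\bigl(\e_{\bar WMR^{n-1}}\otimes\Gamma_0\otimes\e_{R^{i-n-1}}\bigr),\\
P_{loss}&=1-\frac1\lambda\sum_{i=0}^{K-1}\sum_{k=0}^{K-i}(k-K+i)\,{\bf b}_{i,k}\e .
\end{align*}

Proof. The first two lines are (\ref{out}) at $u=0$. The admission rate is
\[
\lambda(1-P_{loss})={\bf a}\e=\sum_{i=0}^{K-1}\sum_{k=0}^\infty\min\{k,K-i\}\,{\bf b}_{i,k}\e .
\]
Since $\sum_{k\ge0}{\bf b}_{i,k}\e=0$, we may subtract $K-i$ from each coefficient, which gives the third line. \hfill$\Box$

\section{Distribution of the Sojourn Time}

The following is Theorem 4 of \cite{adkns}.

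\medskip
{\it Theorem 2.} For the stationary system of Section 2 and ${\rm Re}\,u\ge0$,
\begin{equation}\label{total}
v(u)=P_{success}\,v^{(1)}(u)+P_{obs}\,v^{(2)}(u)+P_{loss},
\end{equation}
\begin{equation}\label{main}
P_m\,v^{(m)}(u)=\sum_{i=0}^{K-1}\sum_{k=1}^\infty{\bf p}_{i,k}\,{\bf v}^{(m)}_{i,k}(u),\qquad m=1,2.
\end{equation}
Here
\[
{\bf p}_{i,k}=\frac k\lambda\,{\bf b}_{i,k},\qquad
{\bf v}^{(m)}_{i,k}(u)=\frac1k\sum_{l=1}^{\min\{k,K-i\}}\C_{i,l}\,{\bf v}^{(m)}_{i+l-1}(u),
\]
with ${\bf v}^{(1)}_0(u)=(uI-S)^{-1}S_0$, ${\bf v}^{(2)}_0(u)={\bf 0}$ and, for $1\le i\le K-1$,
\begin{align}
{\bf v}^{(1)}_i(u)&=(uI-\A_i)^{-1}\B_{i-1}\,{\bf v}^{(1)}_{i-1}(u),\label{v1}\\
{\bf v}^{(2)}_i(u)&=\sum_{l=0}^{i-1}\Bigl[\,\prod_{k=0}^{l-1}(uI-\A_{i-k})^{-1}\B_{i-k-1}\Bigr](uI-\A_{i-l})^{-1}{\bf c}^{(2)}_{i-l}.\label{v2}
\end{align}
The product is taken from left to right, and an empty product is $I$.

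\medskip
Proof. Formula (\ref{total}) splits the pages by outcome. Stack the vectors ${\bf v}^{(m)}_i(u)$ into a column ${\bf v}^{(m)}(u)$. By (\ref{v1}), and by (\ref{v2}) with its term $l=0$ split off,
\[
(uI-\A_i)\,{\bf v}^{(m)}_i(u)-\B_{i-1}{\bf v}^{(m)}_{i-1}(u)={\bf c}^{(m)}_i .
\]
This also holds for $i=0$, with the second term absent. In other words, $(uI-T){\bf v}^{(m)}(u)={\bf c}^{(m)}$. The Lemma now gives
\begin{equation}\label{key}
\lambda P_mv^{(m)}(u)={\bf y}(u){\bf c}^{(m)}={\bf y}(u)(uI-T){\bf v}^{(m)}(u)={\bf a}\,{\bf v}^{(m)}(u).
\end{equation}
By (\ref{a}) this is (\ref{main}), since the factors $k$ and $1/k$ cancel. \hfill$\Box$

\medskip
Using the balance equation once more, at $u=0$, removes the sums over batches altogether.

\medskip
{\it Corollary.} If $P_m>0$, then for $x\ge0$ and $n=1,2,\dots$
\[
1-V_m(x)=\frac{{\bf q}\,e^{Tx}{\bf c}^{(m)}}{{\bf q}\,{\bf c}^{(m)}},\qquad
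\int_0^\infty x^n\,dV_m(x)=n!\,\frac{{\bf q}(-T)^{-n}{\bf c}^{(m)}}{{\bf q}\,{\bf c}^{(m)}}.
\]
In particular, the mean sojourn time given fate $m$ is
\begin{equation}\label{mean}
\bar V^{(m)}=\frac{{\bf q}\,{\bf v}^{(m)}(0)}{\lambda P_m}.
\end{equation}

Proof. At $u=0$ the Lemma gives ${\bf a}=-{\bf q}T$ and $\lambda P_m={\bf q}{\bf c}^{(m)}$. Substituting in (\ref{key}) and using $-T{\bf v}^{(m)}(u)={\bf c}^{(m)}-u{\bf v}^{(m)}(u)$, we obtain for $u>0$
\[
\frac{1-v^{(m)}(u)}{u}=\frac{{\bf q}(uI-T)^{-1}{\bf c}^{(m)}}{{\bf q}\,{\bf c}^{(m)}}.
\]
The two sides are the Laplace transforms of the two sides of the first claimed identity. Both functions are bounded and right-continuous, so they coincide. Integration against $nx^{n-1}\,dx$ gives the moments. \hfill$\Box$

\medskip
Formula (\ref{mean}) is Little's law \cite{whitt} for the pages of fate $m$. It gives the response time in the cost criterion of \cite{adkns} without differentiating the matrix products in (\ref{v1}) and (\ref{v2}).

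\section{Example}

Let $K=2$, let single pages arrive in a Poisson flow of rate $\lambda$, and let service and obsolescence be exponential with rates $\mu$ and $\theta$. Then $\lambda p_0=\mu p_1$, $\lambda p_1=(\mu+\theta)p_2$, and
\[
T=\begin{pmatrix}-\mu&0\\ \mu&-\mu-\theta\end{pmatrix},\qquad
{\bf a}=(\lambda p_0,\ \lambda p_1),\qquad {\bf q}=(p_1+p_2,\ p_2).
\]
The identity ${\bf a}=-{\bf q}T$ is exactly this pair of equilibrium equations. With ${\bf c}^{(1)}=(\mu,0)^{\top}$ and ${\bf c}^{(2)}=(0,\theta)^{\top}$, formula (\ref{mean}) gives
\[
\bar V^{(1)}=\frac1\mu+\frac{\lambda}{(\lambda+\mu+\theta)(\mu+\theta)},\qquad
\bar V^{(2)}=\frac1{\mu+\theta}.
\]
This agrees with a direct calculation: a fraction $p_2/(p_1+p_2)$ of the served pages have to wait, and a wait is exponential with rate $\mu+\theta$ whichever way it ends.

In this example the expression for ${\bf w}^{(2)}_1$ printed in \cite[Corollary 1]{adkns} equals $-\theta/(\mu+\theta)^2$, so its leading minus sign should be dropped. Theorem 4 of that paper is not affected.

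\section{Conclusion}

In the stationary crawler model of \cite{adkns}, the label of a page evolves at rates that depend on that label alone. This gives the balance equation (\ref{bal}) for the age-weighted pages. Multiplying it by a vector proves the sojourn time theorem for both fates at once. Its case $u=0$ gives the probabilities of the three outcomes and shows that the input and the control strategy affect the conditional sojourn time distributions only through the marginals ${\bf q}$.

\end{document}
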